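# How Fine Must the Slots Be? LCFS Scheduling Without Emulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Last-Come-First-Serve Preemptive-Resume (LCFS-PR) scheduling in an acyclic network with Poisson arrivals and slotted time. In continuous time, this discipline gives every flow type a *baseline* mean delay of order #hops × flow-size / gap-to-capacity. Shah and Xie recover the baseline in slotted time by emulating the continuous-time network, and they suggest that plain slotted LCFS-PR would suffice in practice. We ask how short the slots must be for the emulation to be unnecessary.

When all flow sizes are generated by a bounded number of base sizes, the worst-case answer is polynomial. Suppose that there are $N$ nodes, that sizes lie in $[1,X]$, and that the gap to capacity is $\delta$. If the slot length $\epsilon$ is at most a fixed power of $\delta/(2NX)$, then the plain discipline reproduces the continuous-time delays, flow by flow, with mean error at most $\sqrt\epsilon$. Conversely, for every $\epsilon=1/k$ and $M\ge16$, there is a network with two base sizes, with $N$ and $X$ polynomial in $M/\epsilon$, and with all loads at most $1/M$, in which one rare flow type suffers at least $M$ times its baseline delay. Both results hold for every way of ordering simultaneous arrivals, including centralized rules that know the future.

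## 1 Introduction

Product-form networks are one of the few sources of exact end-to-end delay formulas. They operate in continuous time, while packet networks send one packet per slot. Shah and Xie [13] bridge this gap in their datacenter architecture by *emulation*. A central controller simulates a continuous-time LCFS-PR network, and each switch orders its flows by their simulated arrival times. The slot length they need depends only on the loads and arrival rates at individual nodes. It does not shrink as the network grows.

Their paper closes with the suggestion that simple discrete-time LCFS-PR should perform well in practice. A switch would then just serve the flow that reached it most recently. The suggestion is plausible, because two flows rarely reach a switch in the same slot when slots are short. However, a flow keeps its size along its route, so no fresh randomness enters after its arrival. Nothing obviously prevents rare coincidences from having a cumulative effect.

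We therefore ask: *how fine must the slots be for plain slotted LCFS-PR to achieve the baseline?* For acyclic networks with a bounded number of base sizes, we show that an inverse polynomial in the size of the network is sufficient, and in the worst case necessary.

### 1.1 Related Work

**Product form and emulation:** The product form of LCFS-PR networks is classical [2, 3, 12], and the term baseline performance is from [9]. Emulation of LCFS-PR in slotted time was introduced by El Gamal, Mammen, Prabhakar and Shah [8]. Jagabathula and Shah [11] applied it to constrained networks, and Shah and Xie [13] extended it to variable sizes. These works analyze the emulating policy only.

**Discrete-time networks:** Product forms are known for certain discrete-time disciplines and batch-service models [7, 10]. We know of no comparable result for plain slotted LCFS-PR with merging routes, and of no quantitative bound on the slot length that it requires.

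**Fragility of LCFS:** The closest negative result is due to Bramson [5]. He showed that subcritical preemptive LCFS networks can be unstable when Poisson arrivals are replaced by renewal arrivals. Instability under adversarial injections was known earlier [1]. Our arrivals are exactly Poisson and our networks are acyclic. The only perturbation is the clock.

**Worst-case bounds:** Network calculus [6] bounds delay in acyclic networks under any work-conserving discipline. Its bounds grow exponentially with the depth of the network. We use one of them as a starting point.

### 1.2 Our approach

A slotted LCFS-PR node can be run backwards, except when several flows reach it simultaneously. Such a *tie* erases information, and both proofs rest on this observation.

For sufficiency, we restore invertibility by keeping a record of the ties, in the spirit of Bennett's history tape [4]. Counting records shows that a network with few ties cannot be much more congested than a Poisson network. This reduces the memory of the network from exponential to polynomial length. Within that memory, the slotted and continuous networks usually agree.

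For necessity, we use ties to synchronize a small flow with several large ones, however the ties are broken. The route of the small flow plays the role of a synchronizing word [15]. The large flows then take turns preempting it. Their sizes come from a variant of Sylvester's expansion into unit fractions [14], so very few of them can block it almost all the time.

### 1.3 Our Contributions

1. We prove that polynomially short slots make emulation unnecessary in acyclic networks with a bounded number of base sizes. The bound does not depend on the number of routes or on their individual rates.
2. We prove that polynomially short slots can be necessary, even at arbitrarily light load and with two base sizes.
3. Both results cover all tie-breaking rules. In particular, a controller that only breaks ties cannot replace one that emulates.

### 1.4 Organization

Section 2 gives the model and Section 3 the results. Sufficiency is proved in Section 4 and necessity in Section 5. Section 6 discusses the scope of the results.

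## 2 Model and Notation

### 2.1 An Acyclic Model

There are $N$ nodes of unit capacity, numbered so that every route is an increasing sequence of nodes. There are finitely many flow *types* $\tau=(j,x)$, where $j$ is a route and $x$ is a size. Flows of type $\tau$ arrive as a Poisson process of rate $\lambda_\tau>0$, independently across types. We define these processes on the whole real line.

Slots have length $\epsilon=1/k$, where $k$ is a positive integer. Sizes lie in $[1,X]$ and are multiples of $\epsilon$, so the rounding of sizes in [13] has already been done. The load of node $v$ is
$$f_v=\sum_{\tau=(j,x):\,v\in j}x\lambda_\tau .$$
We assume $f_v\le\rho<1$ for all $v$, and we write $\delta=1-\rho$.

**Definition 2.1 (Rank).** The sizes have *rank at most $S$* if each is a nonnegative integer combination of $S$ fixed real numbers, all at least $1$. We call these numbers the base sizes.

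Integer sizes have rank $1$. Any set of $S$ sizes has rank at most $S$.

### 2.2 Network Dynamics

A flow that arrives at time $t$ joins its first node at its *entry time* $\epsilon\lceil t/\epsilon\rceil$. Each node keeps a stack, and in each slot its top flow sends one packet of size $\epsilon$. As in [13], a flow is forwarded only when it is complete. At each slot boundary, completed flows first leave their nodes. Then all flows that reach a node at that time, from outside or from another node, are placed on top of its stack.

If several flows reach a node together, they may be stacked in any order. Each of them except the uppermost is said to undergo a *burial*.

A *run from $s$*, for $s\in\epsilon\mathbb Z$, is any such evolution that is empty at time $s$ and receives the flows entering after $s$. A *tie rule* is any way of selecting a run from $0$. It may use the whole arrival process.

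### 2.3 Notation

Let $D^{\tau,i}$ be the end-to-end delay of the $i$-th flow of type $\tau$ that arrives after time $0$. Let $\underline D^\tau$ and $\overline D^\tau$ be the lower and upper limits of $\frac1n\sum_{i\le n}D^{\tau,i}$.

Let $\mathcal N_C$ be the stationary continuous-time LCFS-PR network with the same arrivals. Let $D_C^{\tau,i}$ be the delay of the same flow in $\mathcal N_C$. We use a standard consequence of quasi-reversibility and acyclicity ([12, Chapter 3] and [2]). At any one node of $\mathcal N_C$, the types arrive as independent Poisson processes, and the mean end-to-end delay of type $\tau=(j,x)$ is the *baseline*
$$B^\tau=\sum_{v\in j}\frac{x}{1-f_v}.$$
The emulation of [13] achieves mean delay at most $B^\tau+\epsilon$.

Throughout, $C$ and the constants in $O(\cdot)$ are universal.

## 3 Main Results

**Theorem 3.1.** *For every $S\ge1$ there is a constant $C_S$ with the following property. Consider a network as in Section 2 whose sizes have rank at most $S$, and suppose that*
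$$\epsilon\le\Big(\frac{\delta}{2NX}\Big)^{C_S}.$$
*Then, with probability $1$, for every tie rule and every type $\tau$,*
$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\big|D^{\tau,i}-D_C^{\tau,i}\big|\le\sqrt\epsilon .$$
*In particular, $B^\tau-\sqrt\epsilon\le\underline D^\tau\le\overline D^\tau\le B^\tau+\sqrt\epsilon$.*

**Theorem 3.2.** *For all integers $k\ge1$ and $M\ge16$ there is a network as in Section 2, with slot length $1/k$, such that*

- *$N,X\le(kM)^C$, and the sizes have rank at most $2$;*
- *there are at most $C\log\log M$ types, and all loads are at most $1/M$;*
- *for one type $\tau$, with probability $1$, every tie rule has $\underline D^\tau\ge M B^\tau$.*

The two theorems determine the critical granularity up to its exponent. Fix $S\ge2$, and consider networks with $N,X\le n$, loads at most $1/2$ and rank at most $S$. Call $k$ *adequate* if, in all such networks with slot length $1/k$, every tie rule has $\overline D^\tau\le2B^\tau$ almost surely for all $\tau$. Let $k^*(n)$ be the least integer from which on every $k$ is adequate.

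**Corollary 3.3.** *For fixed $S\ge2$, we have $k^*(n)=n^{\Theta(1)}$ as $n\to\infty$. The same holds if "every tie rule" is replaced by "some tie rule".*

*Proof.* Since $B^\tau\ge1$, Theorem 3.1 shows that every $k\ge(4n^2)^{C_S}$ is adequate. Theorem 3.2 with $M=16$ shows that $k=\lfloor n^{1/C}/16\rfloor$ is not adequate in either sense. ∎

**Remark 3.4.** In equilibrium, the store-and-forward congestion control of [13] releases independent Poisson streams. Both theorems therefore apply to the scheduling stage of that architecture. For large $M$, the slot length prescribed in [13, Section 5.1] is at least $1/2$ on the networks of Theorem 3.2. The plain discipline can thus fail with slots arbitrarily finer than those used for emulation.

## 4 Sufficiency: Running the Network Backwards

A node is *busy* when its stack is nonempty. At slot boundaries, stacks are inspected after the arrivals have been placed.

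**Definition 4.1.** An evolution is *$H$-calm* on an interval $I$ if no node is busy throughout a closed subinterval of $I$ of length $H$.

Fix an integer $H\ge1$, and put
$$W=(N+1)H,\qquad R=\delta^{-N}.$$
For $s\in\epsilon\mathbb Z$, let $E_s$ be the event that *some* run from $s$ is not $H$-calm on $[s,s+W]$. This event depends only on the entries in $(s,s+W]$.

Let $\Pi_v(t)$ be the total size of the exogenous arrivals in $(0,t]$ whose routes contain $v$. For $\theta=\delta/(2X)$ we have
$$\log\mathbb E e^{\theta\Pi_v(t)}\le t\rho\theta(1+\theta X)\le t\theta(1-\delta/2).$$
Hence
$$\mathbb P\big(\Pi_v(t)>t-X\big)\le2e^{-\delta^2t/(4X)}. \tag{4.1}$$

### 4.1 Counting Runs with Few Ties

**Lemma 4.2.** *Let $\beta\ge0$ be an integer. The probability that some run from $0$ has at most $\beta$ burials in $[0,W]$ and is not $H$-calm on $[0,W]$ is at most*
$$R\,(2NkW)^{2\beta+1}e^{-\delta^2H/(4X)}.$$

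*Proof.* Fix a node $v$. Let $F_v$ be the event that there is such a run in which $v$ violates calmness. Looking at the start of the offending busy period, we see that the input of $v$ in this run has the following property:

(∗) for some slot boundary $u\in(0,W-H]$, more than $H$ units of work arrive during $[u,u+H]$.

Call a type *upstream* if its route starts at a node smaller than $v$. An upstream flow *exits* when it leaves the last such node on its route. The input of $v$ consists of the exits of the upstream types that use $v$, together with the entries of the types that start at $v$.

Condition on the entries of all types that are not upstream. A *configuration* is a finite multiset of pairs (upstream type, slot boundary in $(0,W]$). For each configuration of entries for which $F_v$ holds, choose one witnessing run and record:

(a) the configuration of exits;

(b) the stacks of nodes $1,\dots,v-1$ at time $W$, giving the type of each flow and the number of packets it has sent at its current node;

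(c) for each burial at these nodes, its node, its time, and its *surfacing time* if that is at most $W$. This is the first time at which the buried flow is on top.

*The record determines the entries.* Suppose that the stacks at time $t$ are known. If there are $g\ge1$ burials at node $i$ at time $t$, then its top $g+1$ flows have just arrived. If there are none, then at most one flow has just arrived. One has done so exactly when the top flow has sent no packet and $t$ is not a surfacing time at $i$. Indeed, a flow that is not buried is served in the slot of its arrival.

Remove the new arrivals from all these stacks. The type of each removed flow tells us whether it has just entered and, if not, which node it came from. Return those that came from a node, and those that exit at time $t$, to the top of the stack they have just left, with all their packets sent. Then take back one packet from the top flow of each nonempty stack. This gives the stacks at time $t-\epsilon$. Iterating from $t=W$ recovers all entries.

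*Summing over records.* Give a flow of type $\tau$ the weight $\epsilon\lambda_\tau$, and let $w(\cdot)$ denote the product of the weights of a collection of flows. Let $\Lambda$ be the total upstream arrival rate. Every flow that has entered by time $W$ has either exited or is in a stack. A configuration of entries therefore has probability at most
$$e^{-\Lambda W}w(\text{entries})=e^{-\Lambda W}w(\text{exits})\,w(\text{stacks}).$$

Two flows of one type cannot exit together, since they leave the same node. Hence $e^{-\Lambda W}w(\text{exits})$ is exactly the probability that Poisson entries form the configuration (a).

A flow of size $x$ has $x/\epsilon$ possible packet counts. So the stacks of node $i$ have total weight $\sum_{l\ge0}f_i^l\le1/\delta$, and summing over (b) costs a factor of at most $R$. There are at most $(1+NkW(kW+1))^\beta\le(2NkW)^{2\beta}$ possibilities for (c).

After removing the conditioning, we find that $\mathbb P(F_v)$ is at most $R(2NkW)^{2\beta}$ times the probability that a Poisson input satisfies (∗). By (4.1), that probability is at most $2kWe^{-\delta^2H/(4X)}$. Summing over $v$ completes the proof. ∎

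### 4.2 Finite Memory

Lemma 4.2 concerns a network that starts empty. We now remove the influence of the distant past.

Let $\omega$ be a run from a time at most $s$. Write $\omega^s$ for a run from $s$ that uses the same stacking order as $\omega$ whenever the same set of flows reaches the same node at the same time in both runs.

**Lemma 4.3.** *If $\omega$ and $\omega^s$ are $H$-calm on $[s,s+NH]$, then their stacks coincide from time $s+NH$ on. The same holds for two continuous-time evolutions with the same exogenous arrivals after $s$.*

*Proof.* We show by induction that the stacks at node $i$ coincide from time $s+iH$ on. By the induction hypothesis, node $i$ receives the same flows at the same times in both runs after $s+(i-1)H$. The run with the larger workload at that time keeps the larger workload. By calmness, this workload vanishes at some time in $[s+(i-1)H,s+iH]$. Both stacks are then empty, and they agree afterwards. ∎

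**Lemma 4.4.** *Let $t\ge s_0+W$. If no $E_s$ with $s_0\le s\le t-W$ occurs, then every run from $s_0$ is $H$-calm on $[s_0,t]$.*

*Proof.* Suppose that a run $\omega$ is not. Let $u\le t$ be the first time such that some node is busy throughout $[u-H,u]$, and put $s=u-W$. If $s\le s_0$, then $E_{s_0}$ occurs, a contradiction. Otherwise, both $\omega$ and $\omega^s$ are $H$-calm on $[s,u-H]$. By Lemma 4.3 they coincide from time $u-H$ on. Then $\omega^s$ witnesses $E_s$, again a contradiction. ∎

Let $\mathbb P_\tau$ be the law of the arrivals with one extra *tagged* flow of type $\tau$, arriving uniformly in $(0,\epsilon]$. This is the law seen by a typical flow of that type, with time measured from the preceding slot boundary. By the ergodic theorem, the average over flows of any nonnegative function of the arrivals seen in this way converges almost surely to its $\mathbb P_\tau$-expectation.

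The next lemma is a network-calculus estimate in the manner of [6].

**Lemma 4.5.** *There is an integer random variable $Y\ge W$, determined by the arrivals, such that*
$$\mathbb E_\tau Y^2\le W^2+C(NXR)^9$$
*and the following holds. Every run is $Y$-calm on $[-4NY,4NY]$, and the tagged flow has delay at most $2Y$ in every run that contains it.*

*Proof.* Put $\eta=1/(20N^2R^2)$. Let $A_v[s,t]$ be the total size of the flows that use $v$ and have entry times in $[s,t]$. Let $Y$ be the least integer at least $W$ such that
$$A_v[s,t]\le\rho(t-s)+\eta\big(Y+\max(|s|,|t|)\big)\quad\text{for all $v$ and all $s\le t$}. \tag{4.2}$$

Extend $\Pi_v$ to negative times with stationary increments, and let
$$U_v=\sup_t\big(|\Pi_v(t)-f_vt|-\eta|t|/2\big).$$
The exponential supermartingales with parameters $\pm\eta/(2X)$ give $\mathbb P(U_v>u)\le4e^{-\eta u/(2X)}$. Allowing for rounding and for the tagged flow, (4.2) holds as soon as $\eta Y\ge2+X+2\max_vU_v$. This gives the moment bound.

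Write $\varphi(t)=Y+|t|$, and define
$$\sigma_0=0,\qquad \sigma_i=\frac{\sigma_{i-1}+\eta}{\delta-\eta-\sigma_{i-1}}.$$
As long as $\sigma_{i-1}+\eta\le\delta/(2N)$, the denominator is at least $\delta(1-\frac1{2N})$. Induction then gives $\sigma_i\le2NR\eta=1/(10NR)$, which maintains that condition for all $i\le N$.

We claim two bounds for node $i$, in any run. A busy period in progress at time $t$ has lasted at most $\sigma_i\varphi(t)$. A flow that is at the node, or leaves it, at time $t$ entered the network at most $\sigma_i\varphi(t)$ earlier.

Assume this for all smaller nodes, and let $s$ be the start of the busy period in question. The function $u\mapsto u-\sigma_{i-1}\varphi(u)$ is increasing. So every flow that reaches $i$ from time $s$ on entered no earlier than $s'=s-\sigma_{i-1}\varphi(s)$. It follows that $t-s\le A_i[s',t]$. With $y=t-s'$, inequality (4.2) gives
$$y\le\rho y+\eta(\varphi(t)+y)+\sigma_{i-1}(\varphi(t)+y).$$
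Hence $y\le\sigma_i\varphi(t)$, which proves both bounds.

For $|t|\le4NY$ we have $\sigma_N\varphi(t)\le Y/2$. This gives calmness. It also shows that the tagged flow cannot be present at time $2Y$. ∎

**Proposition 4.6.** *Let $T\in\{0,W\}$, and suppose that $\mathbb P_\tau(E_s)\le p$ for all $s\le T-W$. There is an event $\mathcal E$, determined by the arrivals, with*
$$\mathbb P_\tau(\mathcal E)\le4\big(Nkp\,\mathbb E_\tau Y\big)^{1/2},$$
*outside which the following holds. Every run from a time at most $-2NY$ coincides, from time $0$ on, with a run from $-W$ that is $H$-calm on $[-W,T]$.*

*Proof.* Let $\mathcal E$ be the event that some $E_s$ with $-2NY\le s\le T-W$ occurs. For every $y>0$, its probability is at most $\mathbb E_\tau Y/y+3Nkyp$. Optimizing over $y$ gives the stated bound.

Suppose that $\mathcal E$ does not occur, and let $\omega$ be a run from a time at most $-2NY$. Apply Lemma 4.5, and Lemma 4.3 with $Y$ in place of $H$. They show that $\omega$ coincides with $\omega^{-2NY}$ from time $-NY\le-W$ on. By Lemma 4.4, both $\omega$ and $\omega^{-W}$ are therefore $H$-calm on $[-W,T]$. By Lemma 4.3, they coincide from time $-H$ on. ∎

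### 4.3 Proof of Theorem 3.1

Put $n=2NX/\delta$ and $H=\lceil10^4n^3\log k\rceil$. Since $k\ge n^{C_S}$ and $n\ge2$, a large enough $C_S$ ensures that $k$ is large and that
$$(3NW)^{2S+3}\le k^{1/100}. \tag{4.3}$$

**Resonance.** The sojourn time of a flow at a node is its own size plus the sizes of all flows placed above it during its stay. So a flow can reach or leave a node only at its entry time plus a sum of sizes.

Let $\Gamma$ be the set of such sums that are at most $2W$, including $0$. The rank assumption gives $|\Gamma|\le(3W)^S$. Call two flows *resonant* if their entry times differ by an element of $\Gamma-\Gamma$. Within a window of length $2W$ containing their entries, two flows that are not resonant never move at the same time.

**The probability of $E_s$.** Add an auxiliary type with the route and size of $\tau$ and with rate $1/W$. Denote the resulting law by $\mathbb P'$. The gap to capacity is still at least $\delta/2$. Since sizes are at least $1$, the total arrival rate is at most $N$.

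Except with probability $e^{-6NW}$, at most $8NW$ flows enter during $(s,s+W]$. Given their number, label them in random order, so that their entry times are independent and uniform. Call a flow *redundant* if it is resonant with a flow of smaller label. Given the entry times of the flows with smaller labels, this has probability at most $8N|\Gamma|^2/k$. So the probability of having at most $8NW$ flows, at least $100N$ of them redundant, is at most
$$\big(64N^2W|\Gamma|^2/k\big)^{100N}\le k^{-50N}.$$

Among $g$ flows that reach a node together, at least $g-1$ are redundant. Thus, with fewer than $100N$ redundant flows, every run from $s$ has at most $\beta=100N^2$ burials by time $s+W$.

Now apply Lemma 4.2 with gap $\delta/2$. We have $(2/\delta)^N\le k^N$, $2NkW\le k^2$ and $\delta^2H/(16X)\ge5000N^2\log k$. Adding the three contributions gives $\mathbb P'(E_s)\le3k^{-50N}$.

With probability $1/(ekW)$, exactly one auxiliary flow enters in the window and it does so at a prescribed time. With probability $1/e$, none enters. Therefore, for all $s$,
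$$\mathbb P_\tau(E_s)\le ekW\,\mathbb P'(E_s)\le k^{-47N}.$$
Lemma 4.5 gives $\mathbb E_\tau Y^2\le k^{11N}$. Proposition 4.6 with $T=W$ and the Cauchy–Schwarz inequality now give
$$\mathbb P_\tau(\mathcal E)\le k^{-19N},\qquad \mathbb E_\tau[2Y\mathbf 1_{\mathcal E}]\le k^{-3}. \tag{4.4}$$
Outside $\mathcal E$, in any run from a time at most $-2NY$, the tagged flow has delay at most $\epsilon+NH\le W$.

**Comparison with continuous time.** Let $\mathcal B$ be the union of $\mathcal E$ and the following two events.

- Two flows entering in $(-W,W]$ are resonant. This has probability at most $(2NW+1)N|\Gamma|^2/k\le k^{-0.99}$.
- $\mathcal N_C$ is not $H$-calm on $[-W,0]$. Then, for some node and some integers $t\in[-W,0]$ and $l\ge H-1$, more than $l$ units of work reach the node during $[t-l-1,t]$. Node inputs in $\mathcal N_C$ are Poisson, so (4.1) bounds the probability by $k^{-3}$.

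Thus $\mathbb P_\tau(\mathcal B)\le3k^{-0.99}$.

Outside $\mathcal B$, take the run from $-W$ given by Proposition 4.6. Up to time $W$, distinct flows in it move at distinct slot boundaries. Shift all moves of each flow earlier by the gap between its arrival and its entry. These shifts lie in $[0,\epsilon)$, so they preserve the order of the moves and all sojourn times.

The service that a flow has received at a node is the time since it arrived there, less the time it has spent under other flows. Under the shifts, this quantity is unchanged at the flow's own departure. At any other move, and at time $W$, it changes by less than $\epsilon$, so an unfinished flow remains unfinished. The shifted evolution is therefore the continuous-time evolution started empty at $-W$.

Completed busy periods keep their lengths, so this evolution is $H$-calm on $[-W,0]$. By Lemma 4.3, it coincides with $\mathcal N_C$ from time $0$ on. Hence the two delays $D$ and $D_C$ of the tagged flow differ by less than $\epsilon$.

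**Averaging.** We have shown that, in every run from a time at most $-2NY$,
$$|D-D_C|\le\epsilon+(W+D_C)\mathbf 1_{\mathcal B}+2Y\mathbf 1_{\mathcal E}. \tag{4.5}$$
The right side depends only on the arrivals.

At each node of $\mathcal N_C$, a sojourn time is distributed as a Poisson busy period initiated by at most $X$ units of work. By (4.1), $\|D_C\|_4\le CNX/\delta^2$. By (4.3), (4.4) and Hölder's inequality, the right side of (4.5) has expectation at most
$$k^{-1}+3k^{-0.98}+Cn^2k^{-0.74}+k^{-3}\le k^{-1/2}.$$

Finally, $\mathbb E_\tau Y<\infty$, so the value of $Y$ seen by the $i$-th flow is $o(i)$ almost surely. Thus (4.5) applies to all but finitely many flows, simultaneously in every run from $0$. The ergodic theorem completes the proof. ∎

## 5 Necessity: Trapping a Small Flow

In this section, times and sizes are measured in slots. We multiply them by $1/k$ at the end.

There is one type of small flows, called *mice*, of size $a$. There are $K$ types of large flows, called *elephants*, of sizes $b_1,\dots,b_K$. Elephants of type $i$ travel along their own *lane*, a line of nodes indexed $0,1,2,\dots$. The route of the mice visits selected nodes of the lanes, in increasing order within each lane. It also contains *private* nodes, used by no other type.

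Each lane ends at the last of its nodes that the mice visit. The network is acyclic: list the nodes of the mouse route in order, and insert the other nodes of each lane just before the next visited node of that lane.

### 5.1 Choice of Sizes

Let $a$ be the least power of two with $a\ge4k$. Put $q_0=1$ and $q_{l+1}=q_l(2q_l+1)$, so that
$$\frac1{q_l}-\frac2{2q_l+1}=\frac1{q_{l+1}}.$$
Let $r$ be the least index that exceeds a large universal constant and satisfies $q_r\ge M^2$. Put $q=q_r$ and $K=2r+1$. Then $2^{2^{r-1}}\le q\le CM^4$ and $K=O(\log\log M)$.

Let $n_1,\dots,n_K$ consist of two copies of $2q_l+1$ for each $0\le l<r$, followed by $q+a$. These numbers are odd, are at least $3$, and divide $q(q+a)$. Moreover,
$$\sum_i\frac1{n_i}=1-\frac{a}{q(q+a)}.$$
Set
$$h=a^2+2K+1,\qquad P=hq(q+a),\qquad b_i=P/n_i,\qquad L=P^{20}.$$
Then
$$P=n_ib_i=ha+\sum_{l=1}^K b_l,\qquad P\ge haq. \tag{5.1}$$

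The numbers $P$ and $b_i$ are odd, so they are coprime to $a$. Also $b_i\ge h>a^2$, so each $b_i$ is a nonnegative integer combination of $a$ and $a+1$. Finally, $P\le(kM)^C$.

### 5.2 Synchronizing with One Elephant

Consider one mouse and one elephant of size $b=b_i$. Suppose that the mouse has not yet visited this lane and reaches a private node at a known time $t$. Fix an integer origin $c$ with $|c-t|\le P$.

The elephant has *position* $\xi$ if, barring further preemption, it reaches node $u$ of its lane at time $c+\xi+ub$. The mouse has *lag* $m$ if, barring further preemption, it reaches the $g$-th subsequent node of its route at time $t+ga+m$. Initially $m=0$. Put $z=\xi-m$.

If the $g$-th node is node $u$ of the lane, we call it a *probe at offset*
$$o=t-c+ga-ub.$$
The elephant reaches this node $z-o$ slots after the mouse. There are four cases.

- If $o-b<z<o$, the mouse preempts the elephant, and $z$ increases by $a$. Call this a *push*.
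- If $o<z<o+a$, the elephant preempts the mouse. Then $m$ increases by $b$, and $z$ decreases by $b$. Call this a *hold*.
- If $z=o$, the tie rule chooses between a push and a hold.
- Otherwise, nothing changes.

In all cases, the residue of $\xi=z+m$ modulo $a$ is preserved.

Since $\gcd(a,b)=1$, any sequence of integer offsets can be realized. A change of offset $\Delta$ can be written as $ag'-bu'$ with $g',u'\ge1$ and $ag'=O(|\Delta|+ab)$. We then insert $g'-1$ private nodes and advance $u'$ nodes along the lane.

**Lemma 5.1.** *There are integers $m^*=O(P^3)$ and $z^*=L+O(P^3)$, and a sequence of at least $L$ offsets in $[-L,2L]$, all depending only on $a$, $b$ and $L$, with the following property. Suppose that initially $\xi\in[0,L)$ and $\xi\not\equiv0,-2b\pmod a$. Then, however ties are broken, the probes end with*
$$m=m^*,\qquad z-z^*\in(0,a)\cup(a-2b,\,2a-2b). \tag{5.2}$$
*The probes take $O(LP^2)$ slots.*

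*Proof.* We first reduce the possible outcomes to at most $2a$. We then rearrange these outcomes without causing further ties.

**Sweeps.** Let $o_0\equiv o_1\pmod a$. A *sweep* from $o_0$ to $o_1$ has one round for each $o=o_0,o_0+a,\dots,o_1-a$. The round consists of a probe at $o$ followed by a probe at $o+a-b$. Let $y=z-o$ at the start of a round. Since $b\ge2a$, the four cases above give this table.

| $y$ | First probe | Second probe | $y$ in the next round |
|---|---|---|---|
| $y\ge a$ | none | none | $y-a$ |
| $y=0$ | tie, push | none | $0$ |
| $y=0$ | tie, hold | push | $-b$ |
| $y=-b$ | none | push | $-b$ |
| $0<y<a$ | hold | push | $y-b$ |
| $-b<y<a-b$ | push | hold | $y-b$ |
| $y\le a-2b$ | none | none | $y-a$ |

Suppose that the sweep starts with $o_0\le z\le o_1-2a$. If $z\equiv o_0\pmod a$, the elephant is *caught*. The sweep then ends either with $z=o_1$ and no hold, or with $z=o_1-b$ and one hold. If $z\not\equiv o_0\pmod a$, there are exactly two holds and two pushes, so $z$ changes by $2a-2b$. A sweep that starts with $z\ge o_1$ has no effect.

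Perform sweeps $w=0,\dots,a-1$. In sweep $w$, take $o_0\equiv o_1\equiv w-2bw\pmod a$, with
$$-3ab<o_0\le-2ab,\qquad 0\le o_1-L-3b(a-w)<a.$$
An elephant that has not yet been caught starts sweep $w$ at $z=\xi_0+w(2a-2b)\in(-2ab,L)$, where $\xi_0$ is its initial position. It is therefore caught in the sweep with $w\equiv\xi_0\pmod a$. The later sweeps end below it and have no effect.

Each residue of $\xi_0$ thus leads to two possible pairs $(z,m)$, which we call *states*. The $2a$ states have distinct values $z\in[L,L+4ab]$. Their lags are multiples of $b$ and are at most $2ab$.

**Targets.** Discard the states with residues $0$ and $-2b$. Each remaining residue has one representative in $(0,a)$ and one in $(a-2b,2a-2b)$. Assign these two numbers to its two states as *targets*. All targets are distinct.

**Moves.** The route is fixed in advance, so every probe acts on all states. We use three moves, none of which causes a tie in any state.

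1. A probe at $z+b-1$ pushes only the state $z$, if no state lies in $(z,z+2b)$.
2. A probe at $z+1$ pushes only the state $z$, if no other state lies in $(z-b,z+a]$.
3. A probe at $z-1$ holds the state $z$ and affects no other, if no other state is within distance $b$.

For any $G\ge2b$, we can *spread* the states so that all gaps exceed $G$ and their order is unchanged. Working from the top down, apply move 1 to the $l$-th lowest state $l\lceil G/a\rceil$ times.

After spreading with $G=4b$, we can exchange two neighbouring states $z'<z$. Raise $z'$ by move 2 until $b-a<z-z'\le b$, and then probe at $z-1$. This sends $z$ to $z-b$ and $z'$ to $z'+a>z-b$. It causes no tie and affects no other state.

**Rearrangement.** Using at most $2a^2$ exchanges, sort the states into the order of their targets. Let $m^*\le3a^2b$ be the largest resulting lag. Spread with $G=m^*+4b$, and use move 3 to bring every lag to $m^*$. The order is preserved, and all gaps still exceed $4b$.

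Let $z^*$ be the least integer such that $z^*\equiv-m^*\pmod a$ and $z^*-2b$ exceeds every state. Each state is then congruent modulo $a$ to $z^*$ plus its target. Working from the top down, raise each state to that value by move 2. The move is always available. The lower states are more than $4b$ away, and the states already placed lie strictly above the destination. This establishes (5.2).

**Cost.** The sweeps use between $L$ and $4L$ probes and take $O(Lab)$ slots. The remaining steps use $O(a^3b)=O(P^3)$ probes, all at offsets $L+O(P^3)$. They take $O(P^6)$ slots. ∎

### 5.3 The Route of the Mice

Consider a mouse that enters at time $1$.

**First stage.** Apply Lemma 5.1 to lanes $1,\dots,K$ in turn. The final lag in the lemma does not depend on the initial position or on the ties. So, if the earlier lanes succeed, the mouse starts lane $i$ at a known time.

Put $\theta_i=\sum_{l<i}(b_l+2a)$, and choose the origin $c_i$ of lane $i$ so that
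$$c_i+z_i^*+m_i^*\equiv\theta_i\pmod{b_i}.$$
After lane $K$, add private nodes that take between $5L$ and $5L+aP$ slots in total, so that the stage ends at a time $T\equiv0\pmod P$. This is possible because $\gcd(a,P)=1$. Let $d_1$ be the number of nodes in this stage. Then $L\le d_1=O(LP^3)$.

Define the integer $u_i$ by
$$c_i+z_i^*+m_i^*+u_ib_i=T+\theta_i.$$
All offsets were at least $-L$, and $z_i^*+m_i^*\le2L$. The extra $5L$ slots therefore ensure that node $u_i$ comes after all probes of lane $i$. By (5.2), elephant $i$ reaches node $u_i$ at time $T+\theta_i+y_i$, where
$$y_i\in(0,a)\cup(a-2b_i,\,2a-2b_i).$$

**Second stage.** This stage has rounds $l=0,\dots,d_1-1$. In round $l$, the mouse visits nodes $u_i+ln_i$ and $u_i+ln_i+2$ of lane $i$, for $i=1,\dots,K$ in turn. It then visits $h-2K$ private nodes. Since $n_i\ge3$, the visited nodes increase along each lane.

**Lemma 5.2.** *Suppose that each lane contains one elephant, which satisfies the hypothesis of Lemma 5.1, and that there is no other mouse. Then every round of the second stage takes exactly $P$ slots.*

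*Proof.* Suppose that the mouse reaches the first of its two nodes in lane $i$ at time $t$, and that the elephant reaches it at time $t+y_i$.

If $0<y_i<a$, the mouse is held at the first node. It leaves the second node at time $t+2a+b_i$, before the elephant gets there at time $t+y_i+2b_i$.

If $a-2b_i<y_i<2a-2b_i$, the elephant has left the first node before time $t$. It reaches the second node during $(t+a,t+2a)$ and holds the mouse there.

In both cases there is no tie, the elephant is not delayed, and the mouse spends $b_i+2a$ slots on the two nodes. It therefore reaches lane $i$ exactly $\theta_i$ slots into the round. By (5.1), the round takes $P$ slots, which is also the time that elephant $i$ needs to advance $n_i$ nodes. The next round thus begins with the same values $y_i$. ∎

The whole route has $(h+1)d_1$ nodes. If all loads are at most $1/2$, the baseline of the mice satisfies $B\le4ahd_1$. In the situation of Lemma 5.2, the mouse has delay at least
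$$d_1P\ge d_1haq\ge qB/4. \tag{5.3}$$
Its trip lasts at most $3d_1P=O(LP^4)$ slots. Each lane consequently has $O(LP^4)$ nodes, and $N=O(LP^5)$.

### 5.4 Proof of Theorem 3.2

We apply Sections 4.1 and 4.2 with slot length $1$, maximum size $P$, and
$$H=P^9,\qquad \beta=P^7,\qquad W=(N+1)H=O(LP^{14}).$$
Give each elephant type the rate $1/L$, and give the mice, whose type we denote by $\tau$, the rate $e^{-\beta}/W$. All loads are at most $\rho=2P/L\le1/M$. Hence $R\le\exp(O(P^6))$, and Lemma 4.5 gives $\mathbb E_\tau Y\le\exp(O(P^6))$.

**The past is forgotten.** The probability that a mouse enters in a given window of length $W$ is at most $e^{-\beta}$. Without mice, burials occur only at the first node of a lane, because every later node is fed by a single node.

The number of these burials is a sum of $KW$ independent variables $(Z-1)^+$, where $Z$ is Poisson with mean $1/L$. Each satisfies $\mathbb Ee^{(Z-1)^+}\le1+C/L^2$. So the sum exceeds $\beta$ with probability at most $\exp(CKW/L^2-\beta)\le2e^{-\beta}$. By Lemma 4.2,
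$$\mathbb P(E_s)\le3e^{-\beta}+\exp\big(O(P^7\log P)-P^8/16\big)\le4e^{-P^7}.$$
For $s\le-W$, the event $E_s$ does not involve the tagged mouse. Proposition 4.6, with its parameter $T$ equal to $0$, therefore gives $\mathbb P_\tau(\mathcal E)=O(P^{-4})$.

**The favourable event.** Let $\mathcal G$ be the event that $\mathcal E$ does not occur and that the following hold.

1. No other mouse enters during $(-W,W]$.
2. Any two elephants that enter the same lane during $(-W,W]$ do so at least $P$ slots apart.
3. For each $i$, exactly one elephant enters lane $i$ during $c_i+[-4L,4L]$. Its entry time is $c_i+\xi$, where $\xi$ satisfies the hypothesis of Lemma 5.1.

Condition 1 fails with probability at most $2e^{-\beta}$. Condition 2 fails with probability at most $2KWP/L^2=O(P^{-4})$.

Since $a\ge4$, at least $L/3$ values of $\xi$ are allowed in condition 3. So this condition holds in each lane with probability at least $\frac13e^{-8-1/L}\ge e^{-10}$, independently across lanes. As $P\ge q\ge2^{2^{r-1}}$ and $K=2r+1$, with $r$ large, we obtain
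$$\mathbb P_\tau(\mathcal G)\ge e^{-10K}-O(P^{-4})\ge\tfrac12e^{-10K}.$$

**The mouse is trapped.** On $\mathcal G$, every run from a time at most $-2NY$ coincides from time $0$ on with a run from $-W$. Since $W\ge d_1P^9$, the windows in condition 3 and the trip described in Section 5.3 all lie within $(-W,W]$.

By condition 2, elephants that the mouse does not touch do not meet one another in this run before time $W$. The selected elephant of each lane keeps its position in $[0,3L]$. All the others have positions outside $[-4L,4L]$. They stay at least $L$ slots away from the selected elephant, and they are out of range of every node that the mouse visits in either stage. Lemmas 5.1 and 5.2 therefore apply, and (5.3) holds under every tie rule.

The event $\mathcal G$ depends only on the arrivals. As in Section 4.3, the condition on the starting time holds for all but finitely many mice. By the ergodic theorem, with probability $1$ every tie rule satisfies
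$$\underline D^\tau\ge\tfrac18e^{-10K}q\,B^\tau\ge\sqrt q\,B^\tau\ge MB^\tau .$$

Finally, rescale time by $1/k$. All sizes are then at least $1$, and they are generated by $a/k$ and $(a+1)/k$. There are $K+1$ types, and $N,X\le P^C\le(kM)^{C'}$ for a universal constant $C'$. ∎

## 6 Discussion

Emulation allows a slot length that does not depend on the size of the network. Without it, the worst-case slot length must shrink polynomially as the number of nodes and the range of sizes grow, and centralized tie-breaking does not change this. For a bounded number of base sizes, a polynomial is also enough, although general delay bounds for acyclic networks are exponential. We have not tried to optimize either exponent, and the two are far apart.

Theorem 3.2 rules out a general per-flow guarantee for the plain discipline. It does not predict poor performance in an ordinary datacenter. Its networks are not trees, their routes are long, and the affected type has a very small arrival rate. Whether a slot length independent of $N$ suffices on trees remains open. We also have not treated the proportionally fair congestion control that [13] proposes to pair with the plain discipline, since its output need not be Poisson.

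The rank assumption in Theorem 3.1 is used only to bound the probability of resonance. We do not know whether polynomially short slots suffice for arbitrary sizes in $[1,X]$. Our proof also relies on acyclicity. It would be interesting to know whether, on networks with cycles, plain slotted LCFS-PR can be unstable with Poisson arrivals and arbitrarily fine slots.
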